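# Invariance under data augmentation characterises Bayesian inference

Claude

*Autonomous unpublished manuscript*

Running title: Data Augmentation and Bayes' Rule

## Abstract

A system of inferences attaches a distribution on the parameter space to every sample. It is invariant under data augmentation if each of these distributions equals its own forecast of the distribution that will be reported after further observations. Bayesian systems have this property, and we prove a converse. In smooth models with any number of parameters, a regular, asymptotically efficient system that ignores the order of the data is invariant if and only if it is exactly Bayesian, with one prior for all sample sizes. Invariance is needed at only two horizons: one finite horizon, and the infinite horizon that defines the refinement operator of Gibson and Hambly. Neither suffices alone.

For the multinomial model, a separate argument gives the characterisation from root-$n$ consistency, without smoothness or boundary assumptions on a limiting diffusion. In general, however, efficiency cannot be dropped. We construct a moment-based system in two dimensions that is invariant at every horizon and is not Bayesian for any likelihood or pseudo-likelihood of product form.

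Keywords: Bayesian inference, coherence, generalised data augmentation, martingale posterior, non-reversible diffusion.

## 1 Introduction

Let $\nu_\theta$, $\theta\in\mathcal K\subset\mathbb R^d$, be a statistical model on a measurable space $\mathscr Y$, from which independent observations $Y_1,Y_2,\dots$ are drawn. We write $x=(y_1,\dots,y_n)$ for a sample and $xy$ for $x$ followed by $y$. As in Gibson and Hambly [7], a *system of inferences* is a measurable family of probability measures
$$\Theta=\{p_x\in\mathcal P(\mathcal K)\mid n\ge n_0,\ x\in\mathscr Y^n\}.$$
It is *Bayesian* if each $p_x$ is proportional to the likelihood of $x$ times a fixed, possibly improper, prior.

The programme of [7, 8] is to obtain Bayesian inference from a principle that mentions neither priors nor conditioning. An observer who holds $p_x$ can simulate $m$ further observations and average the inferences that would result. If the average differs from $p_x$, the observer has a reason to revise it. Gibson and Hambly turn such revisions, in the limit $m\to\infty$, into a refinement operator $\Phi$. For $d=1$ they compute the fixed points reached from moment and maximum-likelihood estimators, and find that some are Bayesian and some are not. This leaves open the question behind the programme: *if augmentation never changes a system, must the system be Bayesian?*

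The requirement that a belief equal its expected successor goes back at least to Goldstein [9] and van Fraassen [22]. Its one-step form underlies conditionally identically distributed sequences [1, 2] and martingale posteriors [5], and is known to be weaker than Bayes' rule; see also [20]. Existing converses use further structure. Kallenberg [15] adds stationarity of the observations. Fortini, Ladelli and Regazzini [6] assume symmetry both in the past observations and in the next two. Cripps [4] treats a divisible updating map defined across priors and experiments on a finite parameter space. Metodiev et al. [17] impose the identity conditionally on every event, with the updating rule for events given. Order invariance has also been used to characterise exponential families among the models learned by natural-gradient descent [16]. Here there is one fixed model, and $p_{xy}$ is not assumed to be a function of $p_x$ and $y$. Closer in technique is Hartigan [12], who associates priors with efficient estimators through elliptic equations, with conclusions about asymptotic risk.

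Our main result, Theorem 3.4, answers the question positively for symmetric, regular, efficient systems in every dimension. The conclusion is exact at each sample size, and does not depend on how the system was constructed. The limiting diffusions of [7] are our starting point. For $d\ge2$ they need not be reversible, and the main work is to show that invariance at one finite horizon forces reversibility. Example 3.8 shows that two horizons are needed. The proof is in Section 4, with one proposition deferred to the appendix.

Section 5 examines the assumptions. Theorem 5.1 treats the multinomial model without any diffusion limit. Theorem 5.2 shows that without efficiency the answer is negative, even if pseudo-likelihoods are allowed. Section 6 describes what remains open.

## 2 Invariance and weak coherence

The generalised data-augmentation chain of [7, 8] has transition kernel
$$P_{x,m}(\theta,\cdot)=\int_{\mathscr Y^m}p_{xy}(\cdot)\,\nu_\theta^{\otimes m}(dy).$$
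In all our models the measures $\nu_\theta$ are mutually absolutely continuous. Identities between systems are required to hold for almost every $x$. We write $\mu(f)=\int f\,d\mu$.

**Definition 2.1.** A system is *symmetric* if $p_x$ does not depend on the order of the entries of $x$. It is *$m$-invariant* if
$$p_xP_{x,m}=p_x, \tag{1}$$
and *invariant* if it is $m$-invariant for every $m\ge1$. It is *fixed by $\Phi$* if, in the sense of weak convergence,
$$p_x=\lim_{t\to\infty}\lim_{m\to\infty}p_xP_{x,m}^{\lfloor mt\rfloor}.$$

The last property is the weak form of coherence proposed in [7].

To compare (1) with Bayes' rule, let $M_x=\int\nu_\theta^{\otimes m}p_x(d\theta)$ and consider the joint laws
$$p_x(d\theta)\,\nu_\theta^{\otimes m}(dy)\qquad\text{and}\qquad M_x(dy)\,p_{xy}(d\theta).$$
Bayes' rule says that they are equal. Equation (1) says only that they have the same marginals.

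Some hypotheses are plainly needed to close this gap. A Bayesian who discards the first observation has an invariant system, which is not symmetric. A Bayesian who records only a statistic $T(y_i)$ of each observation has a symmetric invariant system, which in general loses information. We exclude the first by symmetry and the second by efficiency.

## 3 Efficient systems and Bayes' rule

Let $v_y(\theta)$ be the density of $\nu_\theta$ at $y$ with respect to a $\sigma$-finite measure $\lambda$. Put
$$l_y=\log v_y,\qquad l_x=\sum_i l_{y_i},\qquad s_y=\nabla l_y,\qquad g(\theta)=\mathbb E_\theta[s_Ys_Y^T].$$
Derivatives are taken in $\theta$ unless otherwise indicated.

**Assumption 3.1 (the model).**

1. *The set $\mathcal K$ is open, connected and simply connected. The density $v_y(\theta)$ is positive, jointly measurable and $C^\infty$ in $\theta$.*
2. *Each point of $\mathcal K$ is the centre of a closed ball $B\subset\mathcal K$ such that $\int Z_k^k\,\bar v\,d\lambda<\infty$ for every $k$, where*
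$$Z_k(y)=1+\max_{1\le|\alpha|\le k}\sup_B|\partial^\alpha l_y|,\qquad \bar v(y)=\sup_B v_y.$$
3. *The Fisher information $g$ is positive definite.*

These conditions justify all the differentiations under the integral sign below. We write
$$\langle a,b\rangle=a^Tg^{-1}b,\qquad V_y\varphi=\langle s_y,\nabla\varphi\rangle,\qquad V_x=\sum_iV_{y_i},\qquad X_N=(Y_1,\dots,Y_N).$$

**Assumption 3.2 (regularity).**

1. *For each $x$ there is an elliptic diffusion operator $L_x$ on $\mathcal K$, with $C^\infty$ coefficients, such that $m(P_{x,m}\varphi-\varphi)\to L_x\varphi$ locally uniformly for every $\varphi\in C_c^\infty(\mathcal K)$.*
2. *The diffusion generated by $L_x$ does not leave $\mathcal K$ in finite time.*
3. *For all $\theta$, $r>0$ and $k$, we have $\mathbb E_\theta\,p_{X_N}\{\theta':|\theta'-\theta|>r\}=O(N^{-k})$.*

**Assumption 3.3 (efficiency).** *For all $\theta$ and $\varphi\in C_c^\infty(\mathcal K)$, we have $N\,\mathbb E_\theta U_N^2\to0$, where*
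$$U_N=p_{X_N}(\varphi)-\varphi(\theta)-\frac1N\sum_{i=1}^NV_{Y_i}\varphi(\theta).$$

**Theorem 3.4.** *Let $\Theta$ be a symmetric system, and suppose that Assumptions 3.1–3.3 hold. Then the following are equivalent.*

*(i) $\Theta$ is invariant.*

*(ii) $\Theta$ is fixed by $\Phi$ and is $m$-invariant for at least one $m\ge1$.*

*(iii) There is a smooth positive function $\pi$ on $\mathcal K$ such that, for every $n\ge n_0$ and almost every $x\in\mathscr Y^n$,*
$$p_x(d\theta)\propto\pi(\theta)\prod_{i=1}^nv_{y_i}(\theta)\,d\theta.$$

**Remark 3.5.** Parts 1 and 2 of Assumption 3.2 are multiparameter versions of the diffusion and boundary conditions in [7], except that we prescribe neither the drift nor the diffusion matrix. Assumption 3.3 says that $p_{X_N}(\varphi)$ estimates $\varphi(\theta)$ efficiently to first order, in mean square. It does not prescribe the asymptotic shape or covariance of $p_{X_N}$.

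The prior can be read off from the bias of the system. For $\theta'$ near $\theta$ let $\psi_\theta(\theta')=\mathbb E_{\theta'}s_Y(\theta)$, and extend $\psi_\theta$ smoothly with compact support. Define
$$w(\theta)=\lim_{N\to\infty}N\,\mathbb E_\theta\,p_{X_N}(\psi_\theta),\qquad h(\theta)=\mathbb E_\theta\big[(\nabla^2l_Y)\,g^{-1}s_Y\big].$$
Hartigan's maximum-likelihood prior [11] is the solution of $\nabla\log\pi=h$, when one exists.

**Corollary 3.6.** *If the equivalent conditions of Theorem 3.4 hold, then $\nabla\log\pi=h+w$. In particular, a system satisfying them can have $w=0$ only if the maximum-likelihood prior exists, and it is then the posterior system for that prior.*

This follows from identity (10) below. The bias formula of Cox and Snell [3] gives $w=0$ for maximum-likelihood estimation. For $d=1$, Theorem 5.4 of [7] pairs that estimator with an invariant system having the same $w$. The next example shows that such a pairing can be impossible for $d=2$.

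**Example 3.7.** Let an observation consist of independent $N(\theta_1,1)$, $N(\theta_2,1)$ and $\mathrm{Poisson}(e^{\theta_1\theta_2})$ variables. With $\eta=\theta_1\theta_2$ we have $g=I+e^\eta\nabla\eta\nabla\eta^T$, and
$$h=e^\eta(\nabla^2\eta)g^{-1}\nabla\eta=\frac{\theta}{e^{-\theta_1\theta_2}+|\theta|^2}.$$
This field is radial, but its length is not constant on circles, so it is not a gradient.

**Example 3.8.** Neither half of condition (ii) is sufficient. Let $\nu_\theta=N(\theta,I)$ on $\mathbb R^2=\mathbb C$ and fix a real $\kappa\ne0$. With $S=\sum y_j$ and $N=n+1$, let $p_x$ be normal with mean $S/(N+i\kappa)$ and covariance $\sigma_n^2I$, where $n\sigma_n^2\to1$. This system is symmetric, and Assumptions 3.1–3.3 hold with
$$L_x=\Delta+(S-(N+i\kappa)\theta)\cdot\nabla.$$
It is fixed by $\Phi$ if $\sigma_n^2=1/N$. It is $1$-invariant if
$$\sigma_n^2=\sigma_{n+1}^2+\frac{1+\sigma_n^2}{(N+1)^2+\kappa^2},$$
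which is solved by $1+\sigma_n^2=\prod_{j>N}\big(1-(j^2+\kappa^2)^{-1}\big)^{-1}$. Neither system is Bayesian, since the mean of a normal posterior with this covariance would be $\sigma_n^2S$ plus a constant.

## 4 Proof of Theorem 3.4

We first state three auxiliary results and deduce the theorem from them. Let $T_t^x$ be the semigroup of $L_x$.

**Lemma 4.1.** *Under Assumption 3.2, $\Theta$ is fixed by $\Phi$ if and only if $p_xT_t^x=p_x$ for all $t$. Every invariant system is fixed by $\Phi$.*

*Proof.* Locally uniform convergence of generators on $C_c^\infty$, with a well-posed non-explosive limit, implies weak convergence of the rescaled chains [21, Lemma 11.2.1 and Theorem 11.2.3]. On an open set one applies this up to the exit times from compact subsets. Thus $P_{x,m}^{\lfloor mt\rfloor}(\theta,\cdot)\to T_t^x(\theta,\cdot)$ for every $\theta$, and bounded convergence gives $p_xP_{x,m}^{\lfloor mt\rfloor}\to p_xT_t^x$. The semigroup preserves bounded continuous functions, so a weak limit of $p_xT_t^x$ as $t\to\infty$ is stationary. Both statements follow. □

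In particular, a system fixed by $\Phi$ satisfies
$$p_x(L_x\varphi)=0,\qquad\varphi\in C_c^\infty(\mathcal K). \tag{2}$$

**Proposition 4.2.** *Under the hypotheses of Theorem 3.4, suppose that $\Theta$ is fixed by $\Phi$. Then there is a smooth $\beta:\mathcal K\to\mathbb R^d$ such that, for almost every $x$,*
$$L_x=L+V_x,\qquad L\varphi=\operatorname{div}(g^{-1}\nabla\varphi)+\langle\beta,\nabla\varphi\rangle. \tag{3}$$
*Moreover, $N(\mathbb E_\theta\,p_{X_N}(\varphi)-\varphi(\theta))\to L\varphi(\theta)$ for all $\theta$ and $\varphi\in C_c^\infty(\mathcal K)$.*

The proof is in the appendix. The main step concerns the curl of $\beta$,
$$\Omega_{ij}=\tfrac12(\partial_j\beta_i-\partial_i\beta_j).$$

**Theorem 4.3.** *If the system in Proposition 4.2 is also $1$-invariant, then $\Omega\equiv0$.*

*Proof of Theorem 3.4.* The implication (iii)⇒(i) is the law of total probability, and (i)⇒(ii) is Lemma 4.1.

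Assume (ii), and regard each block of $m$ observations as one observation. The block model and the restricted system satisfy all our assumptions, and that system is $1$-invariant. Its information is $mg$ and its generators are $L_x/m$, so it is fixed by $\Phi$ and has the same $\beta$. By Theorem 4.3 and simple connectivity, $\beta=\nabla\log\pi$ for a smooth positive $\pi$.

For almost every $x$, of any length, we now have
$$L_x=e^{-U}\operatorname{div}(e^Ug^{-1}\nabla\,\cdot\,),\qquad U=\log\pi+l_x.$$
This is a weighted Laplacian on a connected manifold. Hence $T_t^x$ has a strictly positive symmetric kernel with respect to $e^Ud\theta$ [10, Chapters 7 and 8]. By Lemma 4.1, $p_x=fe^Ud\theta$ with $T_t^xf=f$.

Put $\tilde f=f/(1+f)$. Jensen's inequality gives $T_t^x\tilde f\le\tilde f$. The two sides have the same finite integral against $e^Ud\theta$, by symmetry and non-explosion. Equality therefore holds in Jensen's inequality, and strict concavity forces $f$ to be constant. This is (iii). □

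The rest of this section proves Theorem 4.3. We compare the two joint laws of Section 2 after a long sample. Invariance shows that their difference annihilates certain functions (Section 4.2). An expansion expresses the same difference in terms of $\Omega$ (Section 4.3). Together these force $\Omega=0$ (Section 4.4).

### 4.1 Localisation

Fix $\theta_0$ and choose linear coordinates with $g(\theta_0)=I$. Draw $y_1,y_2,\dots$ independently from $\nu_{\theta_0}$, and put $x=(y_1,\dots,y_n)$ and $\epsilon=n^{-1/2}$. We write $a\approx b$ if $a-b=O(\epsilon^k)$ for every $k$. This relation survives multiplication by powers of $n$.

Almost surely, $n^{-1}\sum Z_k(y_i)$ converges for every $k$, and $n^{-1}\nabla^2l_x(\theta_0)\to-I$. We may therefore shrink the ball $B$ about $\theta_0$, deterministically, so that almost every sequence has the following properties.

* For large $n$, both $g^{-1}$ and $-n^{-1}\nabla^2l_x$ are within $1/4$ of $I$ on $B$, in operator norm.
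* For large $n$, $l_x$ has a unique critical point $\hat\theta$ in $B$, and $|\hat\theta-\theta_0|^2=O(n^{-1}\log\log n)$. This follows from the law of the iterated logarithm.
* For every $r>0$, $p_x\{|\theta-\theta_0|>r\}\approx0$. This follows from Assumption 3.2(3), Markov's inequality and the Borel–Cantelli lemma.
* For every $n\ge n_0$, equation (1) holds at $x$ with $m=1$, and (2) and (3) hold at $x$ and at $xy$ for almost every $y\in\mathscr Y$.

Fix such a sequence; constants may depend on it. After a further linear change of coordinates, depending on $n$ and tending to the identity, we have $g(\hat\theta)=I$. Put
$$\xi=(\theta-\hat\theta)/\epsilon,\qquad J=-n^{-1}\nabla^2l_x(\hat\theta),\qquad\mathcal O=\Delta_\xi-(J\xi)\cdot\nabla_\xi.$$
Note that $J\to I$.

A *coefficient* is a sequence of functions $c=c_n(y,\theta)$ on $\mathscr Y\times B$, smooth in $\theta$, such that for each multi-index $\alpha$ there is a $k$ with $\sup_B|\partial^\alpha c|\le kZ_k(y)^k$ for all large $n$. Examples are smooth functions of $\theta$, and
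$$l_y-l_y(\hat\theta),\qquad\epsilon^2(l_x-l_x(\hat\theta)),\qquad v_y/\bar v(y).$$
A *tame function* is a polynomial in $\xi$, of degree bounded in $n$, with such coefficients. Tame functions are closed under products and under $\nabla_\xi$.

By Taylor's theorem, a tame $F$ equals $F_0+\epsilon F_1$, where $F_1$ is tame and $F_0$ is a tame polynomial in $\xi$ whose coefficients do not depend on $\theta$. Likewise $\epsilon\nabla l_x=-J\xi+\epsilon\cdot(\text{tame})$. Hence, for $L'=L_x$ and for $L'=L_{xy}=L_x+V_y$,
$$\epsilon^2L'F=\mathcal OF+\epsilon\cdot(\text{tame}). \tag{4}$$

Fix a smooth cut-off $0\le\chi\le1$, supported inside $B$ and equal to $1$ near $\theta_0$. Until the end of Section 4, the integral $\sigma(F)$ against a measure on $\mathcal K$ or $\mathscr Y\times\mathcal K$ means $\int\chi F\,d\sigma$.

A sequence of signed measures $\sigma$ on $\mathscr Y\times\mathcal K$ is *concentrated* if, for every tame $F$ and $r>0$,
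$$\int_{\mathscr Y\times B}|F|\,d|\sigma|=O(1),\qquad\int_{\mathscr Y\times B}|F|\,1_{\{|\theta-\theta_0|>r\}}\,d|\sigma|\approx0.$$
Against such measures, terms containing a derivative of $\chi$ are $\approx0$. We drop them without further comment.

Define
$$\mathsf P(dy,d\theta)=1_B(\theta)\,p_x(d\theta)\,\nu_\theta(dy),\qquad\mathsf Q(dy,d\theta)=M(dy)\,p_{xy}(d\theta),\qquad\mathsf R=\mathsf Q-\mathsf P,$$
where $M$ is the $y$-marginal of $\mathsf P$. Thus $\mathsf R$ measures the failure of Bayes' rule at the next observation.

**Lemma 4.4.** *We have $p_x(|\xi|^{2k})=O(1)$ for every $k$, and $\mathsf P$ and $\mathsf Q$ are concentrated. For tame $F$:*

*(a) $\mathsf Q(L_{xy}F)\approx0$;*

*(b) $\mathsf R(F)\approx0$ if $F$ does not depend on $\theta$;*

*(c) $\mathsf Q(F)\approx p_x(F)$ if $F$ does not depend on $y$.*

*Proof.* The bounds on $g^{-1}$ and $\nabla^2l_x$ give $\xi\cdot g^{-1}\epsilon\nabla l_x\le-|\xi|^2/4$ on $B$ for large $n$. Therefore $\epsilon^2L_x|\xi|^{2k}\le C-C^{-1}|\xi|^{2k}$ on $B$. Applying (2) to $\chi|\xi|^{2k}$ gives the moment bound.

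Both $\mathsf P$ and $\mathsf Q$ have $y$-marginal $M\le\bar v\lambda$. Both have $\theta$-marginal at most $p_x$, with total mass $p_x(B)\approx1$. For $\mathsf Q$ this follows from $1$-invariance and $M\le M_x$. The Cauchy–Schwarz inequality now gives concentration, and the same facts give (b) and (c). Finally, (a) is (2) at $xy$, applied to $\chi F(y,\cdot)$ and integrated against $M$. □

### 4.2 Two identities

The function
$$H(y,\theta)=\frac{Lv_y}{v_y}=Ll_y+\langle s_y,s_y\rangle$$
is a coefficient, and does not involve the sample $x$.

**Lemma 4.5.** *For every tame $\varphi$ not depending on $y$, we have $\mathsf R(V_y\varphi)\approx0$. Also $\mathsf R(H)\approx0$.*

*Proof.* By Lemma 4.4 and (2),
$$\mathsf Q(V_y\varphi)=\mathsf Q(L_{xy}\varphi)-\mathsf Q(L_x\varphi)\approx-p_x(L_x\varphi)\approx0.$$
Since scores have mean zero, $\mathsf P(V_y\varphi)=0$.

For the second identity, note that $V_xl_y=\langle\nabla l_x,\nabla l_y\rangle=V_yl_x$. Consequently
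$$L_{xy}l_y=H+V_yl_x.$$
The $\mathsf Q$-integral of the left side is $\approx0$ by Lemma 4.4(a). That of $V_yl_x$ is $\approx0$ by the first display. Hence $\mathsf Q(H)\approx0$. Also $\mathsf P(H)=0$, because $\int Lv_y\,\lambda(dy)=L1=0$. □

### 4.3 The failure of Bayes' rule to leading order

**Lemma 4.6.** *Let $\sigma$ be concentrated, with $\sigma(F)\approx0$ for all tame $F$ not depending on $\theta$. Let $L'$ be $L_x$ or $L_{xy}$, and let $r$ be a positive integer. If $\sigma(\epsilon^2L'F)=O(\epsilon^r)$ for all tame $F$, then $\sigma(F)=O(\epsilon^r)$ for all tame $F$.*

*Proof.* Suppose that $\sigma(F)=O(\epsilon^j)$ for all tame $F$, with $j<r$. This holds for $j=0$. By (4), $\sigma(\mathcal OF)=O(\epsilon^{j+1})$ for all tame $F$.

When $J=I$, the action of $\mathcal O$ on polynomials of degree at most $k$, modulo constants, is triangular with diagonal entries in $\{-1,\dots,-k\}$. It therefore has a bounded inverse for large $n$. So every tame $F$ can be written as $c(y)+\mathcal OF_2+\epsilon F_1$ with $c,F_1,F_2$ tame. Thus $\sigma(F)=O(\epsilon^{j+1})$, and induction completes the proof. □

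**Proposition 4.7.** *There are bounded antisymmetric matrices $A=A_n$ with*
$$AJ+JA=2\Omega(\hat\theta)+O(\epsilon) \tag{5}$$
*such that, for every coefficient $c$,*
$$\mathsf R(c)=\epsilon^4\,\mathbb E_{\hat\theta}\big[\nabla c(Y,\hat\theta)^TJ^{-1}A\,s_Y(\hat\theta)\big]+O(\epsilon^5). \tag{6}$$

*Proof.* In this proof $\Omega$ and $s_y$ are evaluated at $\hat\theta$.

*Step 1: comparison with a local posterior.* Choose a quadratic polynomial $q$, with bounded coefficients, such that
$$\gamma:=\beta-\nabla q=\epsilon\,\Omega\xi+\epsilon^2\cdot(\text{tame}).$$
Let $\mu$ be the probability measure on $B$ with density proportional to $e^{q+l_x}$. By the bounds on $\nabla^2l_x$, its density in $\xi$ is at most $Ce^{-|\xi|^2/4}$.

Let $\bar\nu$ be the probability measure proportional to $\bar v\lambda$, and put
$$\bar p=\bar\nu\otimes p_x,\qquad\bar\mu=\bar\nu\otimes\mu,\qquad\eta=\bar p-\bar\mu.$$
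These measures are concentrated, and $\eta(F)\approx0$ for tame $F$ not depending on $\theta$. For tame $f$ and $F$, integration by parts gives
$$\bar\mu\big(fL_xF+\langle\nabla f,\nabla F\rangle\big)\approx\bar\mu\big(f\langle\gamma,\nabla F\rangle\big)=\bar\mu\big(f\,\Omega\xi\cdot\nabla_\xi F\big)+O(\epsilon).$$
Taking $f=\xi_j$ and $F=\xi_i$, multiplying by $\epsilon^2$ and using (4), we obtain $\mu(\xi\xi^T)=J^{-1}+O(\epsilon)$.

Define the bilinear form
$$\mathcal E(f,F)=\epsilon^2\,\bar p\big(fL_xF+\langle\nabla f,\nabla F\rangle\big).$$
Splitting $\bar p=\bar\mu+\eta$ gives
$$\mathcal E(f,F)=\epsilon^2\bar\mu\big(f\,\Omega\xi\cdot\nabla_\xi F\big)+\eta\big(\epsilon^2fL_xF+\epsilon^2\langle\nabla f,\nabla F\rangle\big)+O(\epsilon^3). \tag{7}$$
By (2), $\mathcal E(1,F)\approx0$. Thus (7) gives $\eta(\epsilon^2L_xF)=O(\epsilon^2)$, and Lemma 4.6 gives $\eta(F)=O(\epsilon^2)$ for all tame $F$. Returning to (7), we find that $\mathcal E(f,F)=O(\epsilon^2)$ for all tame $f$ and $F$.

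*Step 2: the matrix $A$.* Put $A_{ij}=\epsilon^{-2}\mathcal E(\xi_j,\xi_i)$, which is bounded. Since
$$A_{ij}+A_{ji}=p_x(L_x(\xi_i\xi_j))\approx0,$$
we may replace $A$ by its antisymmetric part. By (4) and (7),
$$A=\Omega J^{-1}-J\Sigma+O(\epsilon),\qquad\Sigma=\epsilon^{-2}\eta(\xi\xi^T).$$
Hence $AJ=\Omega-J\Sigma J+O(\epsilon)$. The matrix $J\Sigma J$ is symmetric, so subtracting the transpose proves (5).

*Step 3: expansion of $\mathsf R$.* Let $u(y,\theta)=d\nu_\theta/d\bar\nu$. This is a coefficient, and $uV_yF=\langle\nabla u,\nabla F\rangle$. Lemma 4.4(a) therefore gives
$$\mathsf R(\epsilon^2L_{xy}F)\approx-\mathsf P(\epsilon^2L_{xy}F)=-\mathcal E(u,F).$$
With $\hat u=u(y,\hat\theta)$ we have $u=\hat u+\epsilon\,\hat u\,s_y\cdot\xi+\epsilon^2\cdot(\text{tame})$. Also $\mathcal E(\hat u,F)=\mathcal E(1,\hat uF)\approx0$. It follows that
$$\mathsf R(\epsilon^2L_{xy}F)=-\epsilon\,\mathcal E(\hat u\,s_y\cdot\xi,F)+O(\epsilon^4). \tag{8}$$
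The right side is $O(\epsilon^3)$. By Lemmas 4.4(b) and 4.6, $\mathsf R(F)=O(\epsilon^3)$ for all tame $F$.

Now take a tame $F=b(y)\cdot\xi$ in (8). Since $\mathcal OF=-b\cdot J\xi$, equation (4) yields
$$\mathsf R(b\cdot J\xi)=\epsilon^3\,\mathbb E_{\hat\theta}[b(Y)^TA\,s_Y]+O(\epsilon^4).$$
Finally, write $c=c(y,\hat\theta)+\epsilon\nabla c(y,\hat\theta)\cdot\xi+\epsilon^2\cdot(\text{tame})$. The contribution of the first term to $\mathsf R(c)$ is $\approx0$, and that of the last is $O(\epsilon^5)$. Taking $b=J^{-1}\nabla c(y,\hat\theta)$ for the middle term gives (6). □

### 4.4 Vanishing of the curl

In this subsection subscripts on $l=l_y$ denote derivatives, $g^{ab}$ are the entries of $g^{-1}$, and repeated indices are summed. Put
$$\Gamma_{ij,a}=\mathbb E_\theta[l_{ij}l_a],\qquad W_{ij}(y,\theta)=l_{ij}+g_{ij}-\Gamma_{ij,a}g^{ab}l_b.$$
The symmetric matrix $W$ is the residual of the Hessian after regression on the score. In particular, $\mathbb E_\theta W=0$ and $\mathbb E_\theta[Wl_a]=0$.

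**Lemma 4.8.** *At $\theta_0$, the matrix $\Omega$ commutes with $W(y,\theta_0)$ for almost every $y$.*

*Proof.* Let $S$ be symmetric and take $\varphi=\frac12(\theta-\hat\theta)^TS(\theta-\hat\theta)$. Then $c=V_y\varphi$ is a coefficient with $\nabla c(y,\hat\theta)=Ss_y(\hat\theta)$. Lemma 4.5 and (6) give $\operatorname{tr}(SJ^{-1}A)=O(\epsilon)$.

As $S$ is arbitrary, $J^{-1}A-AJ^{-1}=O(\epsilon)$, and so $AJ-JA=O(\epsilon)$. By (5), $J$ commutes with $\Omega(\hat\theta)$ up to $O(\epsilon)$. In the coordinates that do not depend on $n$, this reads
$$Jg^{-1}\Omega-\Omega g^{-1}J=O(\epsilon)\quad\text{at }\hat\theta.$$

Let $C=Wg^{-1}\Omega-\Omega g^{-1}W$. Since $\nabla l_x(\hat\theta)=0$, we have $\sum_kW(y_k,\hat\theta)=n(g(\hat\theta)-J)$. Therefore
$$\sum_{k=1}^nC(y_k,\hat\theta)=O(\sqrt n).$$
Differentiating $\mathbb E_\theta C=0$ and using $\mathbb E_\theta[Cl_a]=0$ shows that $\mathbb E_\theta\nabla C=0$. By Taylor's theorem and the law of the iterated logarithm, replacing $\hat\theta$ by $\theta_0$ changes the sum by $O(\log\log n)$, almost surely.

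Thus the partial sums of the centred i.i.d. matrices $C(y_k,\theta_0)$ are $O(\sqrt n)$ for almost every sequence. By the law of the iterated logarithm again, every entry has variance zero. □

*Proof of Theorem 4.3.* Apply (6) with $c=H$, use Lemma 4.5 and let $n\to\infty$. Since $J\to I$, equation (5) gives $A\to\Omega(\theta_0)$. Hence
$$\Omega_{ij}\,\mathbb E_{\theta_0}[(\partial_iH)\,l_j]=0. \tag{9}$$

By the last part of Proposition 4.2, $w_j=\int l_j\,Lv_y\,d\lambda=\mathbb E_\theta[Hl_j]$. Using (3) and the product rule,
$$w_j=\partial_a\Big(g^{ab}\int l_j\,\partial_bv_y\,d\lambda\Big)-g^{ab}\Gamma_{ja,b}+\beta_j.$$
The integral equals $g_{bj}$, so the first term vanishes. Since $h_j=g^{ab}\Gamma_{ja,b}$, we obtain
$$w=\beta-h. \tag{10}$$

Now $\partial_iw_j=\mathbb E_\theta[(\partial_iH)l_j]+\mathbb E_\theta[H(l_{ij}+l_il_j)]$, and the last term is symmetric in $i,j$. So (9) says that $\Omega_{ij}\partial_iw_j=0$ at $\theta_0$. As $\Omega_{ij}\partial_i\beta_j=-\Omega_{ij}\Omega_{ij}$, equation (10) gives
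$$\Omega_{ij}\Omega_{ij}=-\Omega_{ij}\,\partial_ih_j\quad\text{at }\theta_0. \tag{11}$$

It remains to evaluate the right side. At $\theta_0$, where $g=I$,
$$\partial_ih_j=-\big(\Gamma_{ia,b}+\Gamma_{ib,a}+\mathbb E[l_il_al_b]\big)\Gamma_{ja,b}+\mathbb E\big[l_{ija}l_a+l_{ja}l_{ia}+l_{ja}l_al_i\big].$$
Of these six terms, all but the third and the sixth are symmetric in $i,j$. Since $s^T\Omega s=0$, it follows that
$$\Omega_{ij}\partial_ih_j=\Omega_{ij}\,\mathbb E\big[l_i(l_{ja}-\Gamma_{ja,b}l_b)l_a\big]=\mathbb E[s^T\Omega Ws]=\tfrac12\,\mathbb E\big[s^T(\Omega W-W\Omega)s\big].$$
This is zero by Lemma 4.8. By (11), $\Omega(\theta_0)=0$, and $\theta_0$ was arbitrary. □

Since $\beta=\nabla\log\pi$, identity (10) also proves Corollary 3.6.

## 5 Invariant systems under weaker assumptions

### 5.1 The multinomial case

Let $\mathscr Y=\{1,\dots,k\}$, let $\mathcal K$ be the open simplex, and let $\nu_\theta(i)=\theta_i$ and $n_0=0$. Here we need neither a diffusion limit nor efficiency.

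**Theorem 5.1.** *Let $\Theta$ be symmetric and invariant. Suppose that each $p_x$ has a density, that $p_{xi}(\theta_i^{-1/2})<\infty$ for all $x$ and $i$, and that for each $x$*
$$\sup_{m,\theta}\ m\int|\theta'-\theta|^2P_{x,m}(\theta,d\theta')<\infty. \tag{12}$$
*Then $\Theta$ is Bayesian.*

The integrability condition holds whenever the densities are bounded. It also holds for every Bayesian system.

*Proof.* Put
$$q_x(i)=p_x(\theta_i),\qquad R_i=q_x(i)\,p_{xi}-\theta_i\,p_x,\qquad V_i=(e_i-\theta)\cdot\nabla.$$
By $1$-invariance, $\sum_iR_i=0$.

*Step 1: a divergence identity.* Let $\varphi$ be smooth on the closed simplex, and put $G=P_{x,m+1}\varphi$ and $G_i=P_{xi,m}\varphi$. Then $G=\sum_i\theta_iG_i$, so invariance gives
$$\sum_iR_i(G_i)=\sum_iq_x(i)\,p_{xi}(\varphi)-p_x(\varphi)=0.$$
By symmetry, $V_iG=(m+1)(G_i-G)$. Hence $\sum_iR_i(V_iG)=0$.

Let $N_i$ count the occurrences of $i$ in the augmenting sample $Y\in\mathscr Y^{m+1}$. Differentiating the likelihood gives $V_iG=\operatorname{Cov}_\theta(p_{xY}(\varphi),N_i/\theta_i)$. By (12) and the Cauchy–Schwarz inequality, $\theta_i^{1/2}V_iG$ is bounded uniformly in $m$ and $\theta$.

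Also $G\to\varphi$ uniformly, so $V_iG\to V_i\varphi$ in the sense of distributions. Thus $\theta_i^{1/2}V_iG\to\theta_i^{1/2}V_i\varphi$ in the weak-star topology of $L^\infty$. Since $\theta_i^{-1/2}R_i$ has an integrable density,
$$\sum_iR_i(V_i\varphi)=0.$$

*Step 2: a harmonic mean identity.* Take $\varphi=f(\theta_j)$, so that $V_i\varphi=(\delta_{ij}-\theta_j)f'(\theta_j)$. Step 1 gives $R_j(f'(\theta_j))=0$ for every smooth $f$. So $q_x(j)p_{xj}$ and $\theta_jp_x$ have the same $\theta_j$-marginal. Integrating $1/\theta_j$, we obtain
$$p_{xj}(1/\theta_j)=1/q_x(j)\quad\text{for all }x,j. \tag{13}$$
For Bayesian posteriors this is the identity of Newton and Raftery [18].

*Step 3: exchangeability.* Using (13), $1$-invariance at $xi$, and $p_{xij}=p_{xji}$,
$$\frac1{q_x(i)}=\sum_jq_{xi}(j)\,p_{xji}(1/\theta_i)=\sum_j\frac{q_{xi}(j)}{q_{xj}(i)}.$$
Define
$$\rho_{ij}=\frac{q_x(i)\,q_{xi}(j)}{q_x(j)\,q_{xj}(i)}.$$
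The preceding identity says that $\sum_jq_x(j)\rho_{ij}=1$. Since $\rho_{ji}=1/\rho_{ij}$, averaging over $i$ gives
$$\sum_{i,j}q_x(i)\,q_x(j)\,\big(\rho_{ij}+\rho_{ij}^{-1}-2\big)=0.$$
Every term is non-negative, so $\rho_{ij}=1$ for all $i,j$ and $x$. The law of the sequence generated by the predictive rule $q$ is therefore unchanged by adjacent transpositions. By de Finetti's theorem it equals $\int\nu_\theta^{\otimes\infty}\,\pi(d\theta)$, for a probability measure $\pi$ on the closed simplex.

Iterating $1$-invariance $m$ times now gives $p_x=\int P_{x,m}(\theta,\cdot)\,\pi(d\theta\mid x)$. The kernel is polynomial in $\theta$, so (12) extends to the closed simplex. Letting $m\to\infty$ yields $p_x=\pi(\cdot\mid x)$. □

### 5.2 An invariant system that is not Bayesian

The examples of Section 2 suggest that a regular symmetric invariant system might always be Bayesian for some reduction of the individual observations. This is false.

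**Theorem 5.2.** *There are a model on $\mathcal K=(0,\infty)\times\mathbb R$ satisfying Assumption 3.1, and a symmetric invariant system satisfying Assumption 3.2, such that no measure $k_0$ and function $k$ give*
$$p_x(d\theta)\propto k_0(d\theta)\prod_ik(y_i,\theta). \tag{14}$$

The construction uses a diffusion of Heston type [13]. The trigonometric transforms below are of the kind familiar from Lévy's area formula and from Bessel bridges [19].

*Proof.* *Step 1: the model.* We construct a statistic $T=(T_1,T_2)$ such that, for $z$ near $0$,
$$\log\mathbb E_\theta e^{z\cdot T}=\theta_1\frac{z_2(e^{z_1}-\cos z_2)}{\sin z_2}+\theta_2z_2+\frac{z_2^2}2. \tag{15}$$
Let $T_1\sim\mathrm{Poisson}(\theta_1)$. Given $T_1$, let $T_2$ be the sum of the following independent variables:

* $T_1$ logistic variables, each with moment generating function $z/\sin z$;
* a variable $G\sim N(\theta_2,1)$;
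* a standard normal variable multiplied by $\sqrt\tau$, where $\tau$ is the value at time $\theta_1$ of a driftless subordinator with Lévy density $\varrho(u)=\sum_{j\ge1}\pi^2j^2e^{-\pi^2j^2u/2}$.

Then (15) follows from
$$\int_0^\infty(e^{z^2u/2}-1)\varrho(u)\,du=\sum_{j\ge1}\frac{2z^2}{\pi^2j^2-z^2}=1-z\cot z.$$

Poisson summation gives $\varrho(u)=(2\pi u^3)^{-1/2}(1+O(e^{-1/u}))$ as $u\to0$. Also $\varrho(u)\ge\pi^2e^{-\pi^2u/2}$. For large $c$, the function $\varrho(u)-(2\pi u^3)^{-1/2}e^{-c^2u/2}$ is therefore non-negative and integrable. Hence $\tau$ is an inverse Gaussian variable $\tau_0$ plus an independent compound Poisson sum with, say, $K$ terms.

Let the observation $y$ consist of $T_1,G,\tau_0,K$ and the remaining ingredients of $T$, taken as infinite sequences where necessary. The laws of these remaining ingredients are free of $\theta$. Up to a function of $y$,
$$l_y(\theta)=(T_1+K+1)\log\theta_1-c'\theta_1-\frac{\theta_1^2}{2\tau_0}-\frac{(G-\theta_2)^2}2$$
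for a constant $c'$. This curved exponential family satisfies Assumption 3.1.

*Step 2: the system.* For $n\ge0$ put $N=n+1$ and $S=(1,0)+\sum_iT(y_i)$. Let $p_x$ be the stationary law of
$$L_x=\theta_1\partial_1^2+(\theta_1+1)\partial_2^2+(S-N\theta)\cdot\nabla.$$
The first coordinate is a square-root diffusion with a gamma stationary law. It does not reach $0$, since $S_1\ge1$. In stationarity the second coordinate is
$$\frac{S_2}N+\int_{-\infty}^0e^{Nt}\sqrt{2\theta_1(t)+2}\;dW_t,$$
where $W$ is an independent Brownian motion. Conditioning on the first coordinate and using Jensen's inequality shows that $\mathcal M(z)=p_x(e^{z\cdot\theta})$ is finite near $0$.

Stationarity gives
$$N\,z\cdot\nabla_z\mathcal M=|z|^2\partial_{z_1}\mathcal M+(S\cdot z+z_2^2)\mathcal M,\qquad\mathcal M(0)=1,$$
which determines the Taylor series of $\mathcal M$ degree by degree. Put
$$D(u)=\cos u_2-u_1\frac{\sin u_2}{u_2},\qquad\Lambda(u)=(-\log D(u),\,u_2).$$
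The identity $u\cdot\nabla_uD=|u|^2\partial_{u_1}D-u_1D$ shows that the solution is
$$\log\mathcal M(z)=S\cdot\Lambda(z/N)+\frac{z_2^2}{2N}. \tag{16}$$

*Step 3: invariance.* By (15), $\log\mathbb E_\theta e^{\Lambda(u)\cdot T}=\theta\cdot\kappa(u)+u_2^2/2$, where
$$\kappa(u)=\Big(\frac{u_1\cos u_2+u_2\sin u_2}{D(u)},\ u_2\Big).$$
With $u=z/(N+m)$, equation (16) therefore gives
$$\log\int e^{z\cdot\theta'}P_{x,m}(\theta,d\theta')=S\cdot\Lambda(u)+m\,\theta\cdot\kappa(u)+\tfrac12(N+2m)u_2^2. \tag{17}$$
Put $t=m/N$. Applying (16) once more, the cumulant generating function of $p_xP_{x,m}$ near $0$ is
$$S\cdot\big(\Lambda(u)+\Lambda(t\kappa(u))\big)+\frac{(N+m)^2}{2N}u_2^2.$$
The addition formulae for sine and cosine give
$$D(u)\,D(t\kappa(u))=D(u)\cos(tu_2)-(u_1\cos u_2+u_2\sin u_2)\frac{\sin(tu_2)}{u_2}=D((1+t)u).$$
Thus $\Lambda(u)+\Lambda(t\kappa(u))=\Lambda((1+t)u)=\Lambda(z/N)$. The cumulant generating function equals (16), so $p_xP_{x,m}=p_x$ for all $x$ and $m$.

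*Step 4: regularity.* We have $\kappa_1(u)=u_1+|u|^2+O(|u|^3)$. By (17), $P_{x,m}(\theta,\cdot)$ has mean $(S+m\theta)/(N+m)$ and covariance $2m^{-1}\operatorname{diag}(\theta_1,\theta_1+1)+O(m^{-2})$. Its cumulants of order $j$ are $O(m^{1-j})$, so its central moments of order $2j$ are $O(m^{-j})$. All these bounds are locally uniform in $\theta$. Taylor's theorem and Markov's inequality give parts 1 and 3 of Assumption 3.2. Part 2 follows from Step 2.

*Step 5: failure of (14).* By ellipticity each $p_x$ has a smooth positive density, which we also denote by $p_x$. If (14) held, then $p_{yy'}\,p_\emptyset\propto p_y\,p_{y'}$ for almost all $y,y'$.

Take $T(y)=(0,a)$ and $T(y')=(0,a')$. Given $T_1=0$, the variable $T_2$ has a positive density, so by continuity the proportionality holds for all real $a,a'$. By (16),
$$\log p_{yy'}(\theta)=F\big(\theta_1,\ \theta_2-(a+a')/3\big),$$
where $F$ is smooth and even in its second argument. The proportionality implies that $\partial_a\partial_{a'}\log p_{yy'}(\theta)$ does not depend on $\theta$. Hence $\partial_2^2F$ is constant, and $\theta_2$ is normally distributed under $p_{yy'}$.

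But by (16), the moment generating function of $\theta_2-(a+a')/3$ is $e^{z^2/6}/\cos(z/3)$. This is a contradiction. □

## 6 Discussion

Among symmetric, regular, efficient systems, Theorem 3.4 identifies what separates the weak coherence of [7] from Bayesian inference. A fixed point of $\Phi$ is described by a vector field $\beta$, which plays the part of the gradient of a log-prior but may have curl. Invariance at a single finite horizon removes the curl, and the prior and the likelihood both emerge as conclusions. It follows that every non-Bayesian fixed point in this class fails (1) for every $m$, on a set of samples of positive measure. It is then exposed to the Dutch book of [7, Section 2].

Theorem 5.2 shows that the augmentation principle alone does not have this force. Its system is based on a sample mean, is consistent and ignores the order of the data. It passes the augmentation test at every horizon, yet does not have even the pseudo-Bayesian form found in one dimension in [7].

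We have not classified the inefficient invariant systems. Nor do we know whether Theorem 3.4 extends to parameter spaces that are not simply connected, or to limiting diffusions that reach the boundary. Theorem 5.1 suggests that the diffusion hypothesis may be replaceable by first-order conditions in general, but its proof uses the structure of the simplex.

## A Proof of Proposition 4.2

*Step 1: dependence on the data.* Fix $\theta$, $\varphi\in C_c^\infty(\mathcal K)$ and $n\ge n_0$, and let $U_N$ be as in Assumption 3.3. For a symmetric square-integrable function $U$ of $N$ i.i.d. variables, Hoeffding's variance inequality [14, Theorem 5.1] states that
$$\operatorname{Var}\,\mathbb E[U\mid X_n]\le\frac nN\operatorname{Var}U.$$
Hence $N\,\mathbb E_\theta[U_N\mid X_n]-N\,\mathbb E_\theta U_N\to0$ in $L^2$. On the other hand, for each $x\in\mathscr Y^n$,
$$N\,\mathbb E_\theta[U_N\mid X_n=x]=N(P_{x,N-n}\varphi-\varphi)(\theta)-V_x\varphi(\theta)\longrightarrow(L_x-V_x)\varphi(\theta).$$
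It follows that
$$L\varphi(\theta):=\lim_{N\to\infty}N\big(\mathbb E_\theta\,p_{X_N}(\varphi)-\varphi(\theta)\big) \tag{18}$$
exists and equals $(L_x-V_x)\varphi(\theta)$ for almost every $x$.

A second-order operator with continuous coefficients is determined by its values at countably many pairs $(\theta,\varphi)$. So the operators $L_x-V_x$ coincide for all $x$ outside one null set, and their common value is $L$. In particular, $L=\sum a_{ij}\partial_i\partial_j+b\cdot\nabla$, with $a$ symmetric and $a,b$ smooth.

*Step 2: the diffusion matrix.* It remains to show that $a=g^{-1}$, for then (3) defines $\beta$. Fix $\theta_0$. Let $X\sim\nu_{\theta_0}^{\otimes N}$ and, given $X$, let $\theta\sim p_X$. Put $\delta=\theta-\theta_0$ and $\zeta=g^{-1}\nabla l_X$.

Take a unit vector $e$ and a small $r>0$. Let $0\le\chi\le1$ be a smooth cut-off, equal to $1$ near $\theta_0$ and supported in $\{|\delta|\le r\}$. Apply (2) to $\varphi=\chi\,(e\cdot\delta)^2$ and take expectations. By Assumption 3.2(3), $\mathbb E\,L\varphi(\theta)\to2e^Ta(\theta_0)e$. By the same assumption and the Cauchy–Schwarz inequality, the part of $V_X\varphi$ containing $\nabla\chi$ has expectation tending to zero. Therefore
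$$e^Ta(\theta_0)e+\mathbb E\big[\chi\,(e\cdot\delta)\,(e\cdot\zeta(\theta))\big]\to0. \tag{19}$$

On the support of $\chi$,
$$|\zeta(\theta)-\zeta(\theta_0)+N\delta|\le N\rho_N|\delta|,\qquad\rho_N=\sup_{|\delta|\le r}\big|N^{-1}\nabla\zeta+I\big|.$$
Assumption 3.3, applied to $\chi\,e\cdot\delta$, and equation (18) give respectively
$$\mathbb E\big[\chi\,(e\cdot\delta)\,(e\cdot\zeta(\theta_0))\big]\to e^Tg^{-1}(\theta_0)e,\qquad N\,\mathbb E\big[\chi\,(e\cdot\delta)^2\big]\to2e^Ta(\theta_0)e.$$

For the remainder, note that $\mathbb E\nabla\zeta(\theta_0)=-NI$ and
$$\rho_N\le\big|N^{-1}\nabla\zeta(\theta_0)+I\big|+\frac{Cr}N\sum_iZ_3(Y_i).$$
Both terms involve averages of i.i.d. variables with all moments finite. Thus $\mathbb E\rho_N^2=O(1)$, and there is a $C'$, independent of $r$, such that $\Pr(\rho_N>C'r)=O(N^{-k})$ for every $k$. Using (18) again,
$$\limsup_{N\to\infty}N\,\mathbb E[\chi\rho_N|\delta|^2]\le2C'r\operatorname{tr}a(\theta_0).$$
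Substituting in (19), we obtain $|e^T(g^{-1}-a)(\theta_0)e|\le2C'r\operatorname{tr}a(\theta_0)$. Letting $r\to0$ completes the proof. □
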